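# A QUADRATIC LOWER BOUND ON THE RANK OF THE SYMMETRIC PART OF A $P_2$-TRANSFORMATION IN SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Parthasarathy, Sampangi Raman, and Sriparna (2002) proved that a strongly monotone linear transformation $L$ on the real symmetric $n\times n$ matrices has the $P_2$-property, and that a monotone one need not. Strong monotonicity means that $L+L^T$ is positive semidefinite and has full rank. In this paper, we determine up to a constant factor how far this rank can be lowered. We show that every linear transformation with the $P_2$-property satisfies $\operatorname{rank}(L+L^T)\ge cn^2$, where $c>0$ is an absolute constant. We give a monotone transformation with the $P_2$-property for which the rank is $\lceil n/2\rceil^2$. For the GUS-property, rank one is possible for every $n$.

*MSC subject classification.* Primary: 90C33. Secondary: 15A63, 55M20, 60B20.

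*Key words.* Semidefinite linear complementarity problem, $P_2$-property, GUS-property, strong monotonicity, Borsuk–Ulam theorem.

## 1. Introduction

Write $S^n$ for the real symmetric $n\times n$ matrices with the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a linear $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for $X\in S^n$ with
$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \langle X,L(X)+Q\rangle=0.$$

Gowda and Song (2000) introduced the $P_2$-property as a counterpart of the P-matrix condition and showed that it implies global unique solvability (GUS). Parthasarathy et al. (2002) proved that strong monotonicity implies the $P_2$-property, with the converse holding for Lyapunov transformations. They also gave a monotone transformation that has the GUS-property but not the $P_2$-property, and a sufficient condition for a monotone transformation to have the $P_2$-property. Gowda et al. (2003) characterized the $P_2$-property through principal subtransformations and proved that it is equivalent to strong monotonicity when $L$ is self-adjoint.

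These results do not say how small the symmetric part of a general transformation with the $P_2$-property can be. For the ordinary linear complementarity problem, rank one is enough. The upper triangular matrix with ones on the diagonal and twos above it is a P-matrix, and its symmetric part is the all-ones matrix. We show that the GUS-property behaves in the same way, while the $P_2$-property forces a rank of order $n^2$, whatever the skew part may be. We know of no earlier quadratic lower bound.

The proof reduces the question to the inertia of a linear family of quadratic forms. Deducing properties of a common zero set from such inertia information is an established idea; see Agrachev and Lerario (2012) and Larsen and Lindenstrauss (2005). We control the inertia by a scaling in the manner of Kempf and Ness (1979), a characteristic class argument, and a random restriction modeled on Milman's (1971) proof of Dvoretzky's theorem. A topological step followed by an averaging step also occurs in Dol'nikov and Karasev (2011).

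### 1.1. Preliminaries

The notation $X\succeq0$ means that $X$ is symmetric and positive semidefinite. The positive and negative parts of a symmetric matrix are $X_+$ and $X_-$, so that $X=X_+-X_-$. The operator, Frobenius, and Schatten 4-norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_4$. The adjoint of $L$ is $L^T$, and $L$ is *skew* if $L^T=-L$.

We use semialgebraic dimension counts (Bochnak et al. 1998), standard eigenvalue inequalities (Bhatia 1997), the Borsuk–Ulam and Leray–Hirsch theorems (Hatcher 2002), and the following facts. For (2) and (3), see Ledoux (2001) and Vershynin (2018).

(1) If $X,Y\succeq0$, then $\langle X,Y\rangle\ge0$, with equality only if $XY=0$.

(2) Let $g$ have independent centered Gaussian coordinates of variance $1/b$. If $\Pr(g\in\mathcal G)\ge\gamma>0$, then $\Pr(\operatorname{dist}(g,\mathcal G)>t)\le\gamma^{-1}e^{-bt^2/4}$.

(3) An $s\times r$ matrix $X$ with such entries has $\mathbb E\|X\|\le(\sqrt s+\sqrt r)/\sqrt b$.

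(4) Every centered Gaussian vector satisfies $\mathbb E\|g\|_2^4\le3(\mathbb E\|g\|_2^2)^2$.

**Definition 1.** A linear transformation $L:S^n\to S^n$

(1) is *monotone* (*strongly monotone*) if $\langle L(X),X\rangle\ge0$ ($>0$) whenever $X\ne0$;

(2) has the *GUS-property* if SDLCP$(L,Q)$ has exactly one solution for each $Q$;

(3) has the *$P_2$-property* if $X,Y\succeq0$ and $(X-Y)L(X-Y)(X+Y)\preceq0$ imply $X=Y$.

**Theorem 1** (Gowda and Song 2000). *If SDLCP$(L,Q)$ has at most one solution for each $Q\in S^n$, then $L$ has the GUS-property.*

**Theorem 2** (Parthasarathy et al. 2002). *Every strongly monotone linear transformation on $S^n$ has the $P_2$-property.*

## 2. Main results

We begin with two examples.

**Example 1.** *For every $n$ there is a monotone $L$ with the GUS-property and $\operatorname{rank}(L+L^T)=1$.*

Let $d_r$ be the dimension of the set of rank $r$ matrices in $S^n$. Fix $Z$ of rank $r\ge1$. As $K$ ranges over the skew transformations, $K(Z)$ ranges over $Z^\perp$, so $ZK(Z)=0$ imposes $d_r-1$ independent linear conditions on $K$. The traceless unit matrices of rank $r$ form a set of dimension at most $d_r-2$. Hence some skew $K$ has $ZK(Z)\ne0$ for all traceless $Z\ne0$. Put $L(X)=K(X)+\operatorname{tr}(X)I$.

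Let $X_1,X_2$ solve SDLCP$(L,Q)$, and put $Y_i=L(X_i)+Q$ and $Z=X_1-X_2$. Then
$$(\operatorname{tr}Z)^2=\langle L(Z),Z\rangle=-\langle X_1,Y_2\rangle-\langle X_2,Y_1\rangle\le0.$$
So $\operatorname{tr}Z=0$ and $X_iY_j=0$ for all $i,j$. This gives $ZK(Z)=0$, and therefore $Z=0$. Theorem 1 now applies.

**Example 2.** *For every $n$ there is a monotone $L$ with the $P_2$-property and $\operatorname{rank}(L+L^T)=\lceil n/2\rceil^2$.*

Let $h=\lfloor n/2\rfloor$ and $J=\begin{bmatrix}0&-I_h\\ I_h&0\end{bmatrix}$, bordered by a zero row and column if $n$ is odd. The space $\mathcal V=\{Z\in S^n:Z=JZJ\}$ has dimension $h(h+1)$. Let $H$ be the orthogonal projection onto $\mathcal V^\perp$, which has dimension $\lceil n/2\rceil^2$. The symmetric part of
$$L(X)=H(X)+JX-XJ$$
is $H$.

Let $X,Y\succeq0$, $Z=X-Y$, $S=X+Y$, and suppose that $M=ZL(Z)S\preceq0$. The range of $Z$ lies in that of $S$. With $S^\dagger$ the pseudoinverse,
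$$0\ge\operatorname{tr}(MS^\dagger)=\langle L(Z),Z\rangle=\|H(Z)\|_2^2.$$
Hence $Z\in\mathcal V$ and $MS^\dagger=0$. Since $ZJ=-JZ$, we get $0=MS^\dagger Z=ZL(Z)Z=-2JZ^3$. As $J$ is injective on the range of $Z$, it follows that $Z=0$.

Our main result says that Example 2 cannot be improved by more than a constant factor.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every $n$.*

(i) *If $K:S^n\to S^n$ is skew and $\mathcal V\subseteq S^n$ is a subspace of codimension less than $cn^2$, then $ZK(Z)Z=0$ for some nonzero $Z\in\mathcal V$.*

(ii) *If $L:S^n\to S^n$ has the $P_2$-property, then $\operatorname{rank}(L+L^T)\ge cn^2$.*

The proof uses five lemmas.

### 2.1. Reduction to inertia

**Lemma 1.** *Let $q_T$, $T\in\mathbb R^t$, be quadratic forms on $\mathbb R^d$ depending linearly on $T$. Suppose that each $q_T$ is nonpositive on some subspace of dimension greater than $t+p$. Then for every continuous odd $\varphi:\mathbb R^d\to\mathbb R^p$ there is a unit vector $v$ with $\varphi(v)=0$ and $q_T(v)=0$ for all $T$.*

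**Proof.** Let $M_T$ be the symmetric matrix of $q_T$. Its positive part has rank at most $d-t-p-1$. The union $\mathcal C$ of the ranges of the matrices $(M_T)_+$ is therefore a semialgebraic cone of dimension at most $d-p-1$. A generic linear map $\pi:\mathbb R^d\to\mathbb R^{d-p-1}$ has no zero on $\mathcal C\setminus\{0\}$.

Define $G(v)\in\mathbb R^t$ by $\langle G(v),T\rangle=q_T(v)$. The map
$$v\mapsto\big(\pi((M_{G(v)})_+v),\ \varphi(v)\big)\in\mathbb R^{d-1}$$
is continuous and odd. By the Borsuk–Ulam theorem it vanishes at a unit vector $v$. There $(M_{G(v)})_+v=0$, so $\|G(v)\|_2^2=q_{G(v)}(v)\le0$. $\square$

**Lemma 2.** *For every $T\in\mathbb R^{8b\times8b}$ there are $E,E'\in\mathbb R^{8b\times b}$, $\lambda\in\mathbb R$, and $\mu\ge0$ such that $[E\ E']$ has orthonormal columns and $TE=\lambda E+\mu E'$.*

**Proof.** A symmetric matrix of order $2j$ has a scalar compression of order $j$. To see this, order its eigenvalues and take a median $\lambda$. For each $i\le j$, choose a unit vector with Rayleigh quotient $\lambda$ in the plane of the $i$th and $(i+j)$th eigenvectors. A skew matrix of order $2j$ has a zero compression of order $j$, by its normal form.

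Apply these facts successively to $T+T^T$, $T-T^T$, and $T^TT$. We obtain $E$ with orthonormal columns such that $E^TTE=\lambda I$ and $E^TT^TTE$ is scalar. The columns of $TE-\lambda E$ have equal length and are orthogonal to each other and to those of $E$. $\square$

### 2.2. Balanced and flat operators

Let $b\ge N\ge8$ be integers, and put
$$s=Nb,\qquad m=N^2b,\qquad D=Nb^2.$$
We regard an operator on $\mathbb R^s\otimes\mathbb R^m$ as a block matrix $A=(A_{ij})$ with $m\times m$ blocks. Its partial traces are $\operatorname{tr}_1A=\sum_iA_{ii}$ and $\operatorname{tr}_2A=(\operatorname{tr}A_{ij})_{i,j}$. We write $\hat X=X\otimes I_m$, and note that
$$\|A\hat X\|_2^2=\langle XX^T,\operatorname{tr}_2(A^TA)\rangle. \tag{1}$$

**Definition 2.** Let $C$ be a skew operator on $\mathbb R^s\otimes\mathbb R^m$. Its *truncation* is the skew operator $A$ obtained by replacing each singular value $\sigma$ by $\min(\sigma,1)$. We call $C$ *balanced* if
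$$\operatorname{tr}_2(A^TA)\preceq2bI,\qquad \operatorname{tr}_1(A^TA)\preceq(2b/N)I,\qquad D/2\le\|A\|_2^2\le2D. \tag{2}$$
We call $C$ *flat* if the map $\mathcal A(S)=\sum_{i,j}S_{ij}A_{ij}$ satisfies $\|\mathcal A(S)\|_2\le b\|S\|_2$ for all $S\in\mathbb R^{s\times s}$.

**Lemma 3.** *Let $\mathcal K$ be a compact set of skew operators on $\mathbb R^s\otimes\mathbb R^m$, invariant under conjugation by $O(s)\times O(m)$. Suppose that for every $\Omega\in\mathcal K$, every compression of $\Omega$ to a product $\beta\otimes\gamma$ with $\dim\beta=\lceil s/3\rceil$ and $\dim\gamma=\lceil m/3\rceil$ has rank at least $sm/18$. Then there are positive definite matrices $R,R'$, depending continuously and equivariantly on $\Omega\in\mathcal K$, for which*
$$C=(R\otimes R')^{1/2}\,\Omega\,(R\otimes R')^{1/2}$$
*is balanced.*

**Proof.** For a fixed $\varepsilon>0$, minimize
$$\log\det\big(I+(R\otimes R')\Omega\big)+b(\varepsilon\operatorname{tr}R-\log\det R)+\frac bN(\varepsilon\operatorname{tr}R'-\log\det R')$$
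over positive definite $R,R'$. The first term equals $\log\det(I+C)\ge0$, so the function is coercive, uniformly in $\Omega$.

Any two distinct pairs lie on a curve $R=ge^{t\Lambda}g^T$, $R'=he^{t\Lambda'}h^T$ with $\Lambda,\Lambda'$ diagonal. The principal minors of a skew matrix are nonnegative. Along this curve the first determinant is thus a nonnegative combination of exponentials in $t$, and its logarithm is convex. The other logarithms are affine, and $\operatorname{tr}R+N^{-1}\operatorname{tr}R'$ is strictly convex. So the minimizer is unique, and hence continuous and equivariant.

The symmetric part of $C(I+C)^{-1}$ is $\Phi=C^TC(I+C^TC)^{-1}$. Differentiating at the minimizer gives
$$\operatorname{tr}_2\Phi=b(I-\varepsilon R),\qquad \operatorname{tr}_1\Phi=(b/N)(I-\varepsilon R').$$
Since $\Phi\preceq A^TA\preceq2\Phi$, the upper bounds in (2) follow.

Suppose that $\operatorname{tr}\Phi<D/2$. Then $\varepsilon R\preceq I$ and $\operatorname{tr}(\varepsilon R)>s/2$, so at least $s/3$ eigenvalues of $R$ are at least $1/(4\varepsilon)$. The same holds for $m/3$ eigenvalues of $R'$. Take $\beta,\gamma$ spanned by corresponding eigenvectors.

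By compactness, the $\lceil sm/18\rceil$th largest singular value of every compression in the hypothesis is at least some $\delta>0$. If $16\varepsilon^2\le\delta$, then $C$ has at least $sm/18$ singular values that are at least $1$. This gives $\operatorname{tr}\Phi\ge sm/36\ge D$, a contradiction. Thus (2) holds for such $\varepsilon$. $\square$

Let $V_{k,s}$ denote the set of $k\times s$ matrices with orthonormal columns. Put
$$\nu=36^{8N}+1,\qquad k=(2N\nu+1)m.$$
The ratio $k/b$ depends only on $N$.

**Lemma 4.** *Let $(x,y)\mapsto C(x,y)$ be a continuous map from $V_{k,s}\times V_{k,m}$ to the balanced operators. Suppose that*
$$C(xe,ye')=(e\otimes e')C(x,y)(e\otimes e')$$
*for all diagonal sign matrices $e,e'$. Then some $C(x,y)$ is flat.*

**Proof.** *Step 1: an elimination.* Put $h=\lfloor s/(4N)\rfloor\ge s/(8N)$. Let $\mathcal I\subseteq\mathbb F_2[\xi_1,\dots,\xi_s,z]$ be the ideal generated by the homogeneous polynomials
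$$\prod_{i<j,\ i,j\in S}(\xi_i+\xi_j+z),\qquad S\subseteq\{1,\dots,s\},\quad |S|=s-h. \tag{3}$$
We claim that $\mathcal I$ contains a nonzero polynomial $f(\xi)$, free of $z$, of degree at most $\nu s$ in each variable.

In the lexicographic order $\xi_1>\dots>\xi_s>z$, the leading monomial of (3) divides $\prod_{i\in S}\xi_i^s$. Hence, modulo $\mathcal I$, the polynomials of total degree at most $\nu s^2$ are spanned by the monomials of degree at most $\nu s^2$ in which at least $h+1$ of the $\xi_i$ have exponent less than $s$. Their number is at most
$$2^ss^{h+1}\binom{\nu s^2+s-h}{s-h}\le2^ss^{h+1}(9\nu s)^{s-h}\le36^s\nu^{-h}(\nu s)^s<(\nu s)^s.$$
So the monomials in $\xi$ with all exponents at most $\nu s$ are linearly dependent modulo $\mathcal I$. This proves the claim. Replacing $s$ by $m$ gives a corresponding polynomial $f'(\eta_1,\dots,\eta_m)$.

*Step 2: large singular values.* Since $A$ is skew, $\mathcal A$ maps skew matrices to symmetric ones and symmetric matrices to skew ones. If $C$ is not flat, then the restriction of either $\mathcal A$ or its adjoint $\mathcal A^T$ to the skew matrices has a singular value greater than $b$. Each restriction has fewer than $2N$ such singular values, because $\|A\|_2^2\le2Nb^2$.

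By (1) and (2), $\|\mathcal A(uv^T)\|_2^2\le2b$ for unit vectors $u,v$. The singular value decomposition of $S$ then gives
$$\|\mathcal A(S)\|_2^2\le2b\operatorname{rank}(S)\|S\|_2^2.$$
Thus $\|\mathcal A(S)\|_2>b\|S\|_2$ implies $\operatorname{rank}S>s/(2N)\ge2h$. Such an $S$ has no zero principal submatrix of order $s-h$. In the same way, the bound on $\operatorname{tr}_1$ shows that $\|\mathcal A^T(S')\|_2>b\|S'\|_2$ implies $\operatorname{rank}S'>m/(2N)$.

*Step 3: cohomology.* Let $\mathcal F$ be the quotient of $V_{k,s}\times V_{k,m}$ by the sign changes. It is a product of two flag manifolds. Let $\ell_i$ and $\ell'_j$ be the line bundles spanned by the columns of $x$ and $y$, with first Stiefel–Whitney classes $\xi_i$ and $\eta_j$. Each factor of $\mathcal F$ is a tower of projective bundles. By the Leray–Hirsch theorem, the monomials in $\xi,\eta$ with all exponents at most $k-m$ are linearly independent in $H^*(\mathcal F;\mathbb F_2)$.

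Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathcal A$ on the skew matrices. For $1\le r\le2N$, let $\mathcal U_r\subseteq\mathcal F$ be the open set where $\sigma_r>\max(b,\sigma_{r+1})$. Over $\mathcal U_r$, the first $r$ right singular vectors span a subbundle $\mathcal E$ of $\bigoplus_{i<j}\ell_i\otimes\ell_j$.

Let $\tau$ be the tautological line bundle on the projectivization of $\mathcal E$, with class $z$. By Step 2, whenever $|S|=s-h$, the bundle $\bigoplus_{i<j,\ i,j\in S}\tau^*\otimes\ell_i\otimes\ell_j$ has a nowhere vanishing section. Its top Stiefel–Whitney class, which is (3), is therefore zero. Hence $f(\xi)$ vanishes on the projectivization, and by Leray–Hirsch it vanishes on $\mathcal U_r$. Similarly, $f'(\eta)$ vanishes on each of the $2N$ open sets defined by $\mathcal A^T$.

If no $C(x,y)$ is flat, these $4N$ sets cover $\mathcal F$. The relative cup product then gives $f(\xi)^{2N}f'(\eta)^{2N}=0$ in $H^*(\mathcal F;\mathbb F_2)$. But this is a nonzero polynomial of degree at most $2N\nu m=k-m$ in each variable, a contradiction. $\square$

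### 2.3. A random restriction

**Lemma 5.** *There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $b\ge N\ge N_0$, and let $C$ be balanced and flat. Then there is an injective $\Gamma\in\mathbb R^{s\times8b}$ such that, for all $E,E'\in\mathbb R^{8b\times b}$ for which $[E\ E']$ has orthonormal columns, the form*
$$v\mapsto\langle\widehat{\Gamma E'}\,v,\ C\,\widehat{\Gamma E}\,v\rangle,\qquad v\in\mathbb R^b\otimes\mathbb R^m,$$
*is negative definite on a subspace of dimension at least $c_0D$.*

**Proof.** The constants $c_i$ and those in $O(\cdot)$ are positive and absolute. The notation $o(\cdot)$ refers to $N\to\infty$, uniformly in $b\ge N$ and $C$.

Let $A$ be the truncation of $C$. Let the $\rho$ columns of $B$ be an orthonormal basis of the spectral subspace of $C^TC$ for the eigenvalues greater than $1$. Then $\Theta=B^TAB$ is orthogonal, and
$$C=A+B\Theta\Lambda B^T\ \text{ with }\Lambda\succeq0,\qquad BB^T\preceq A^TA,\qquad\rho\le2D.$$
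For $X,Y\in\mathbb R^{s\times b}$, put
$$M=\hat Y^TA\hat X,\quad S=\tfrac12(M+M^T),\quad x=B^T\hat X,\quad y=B^T\hat Y,$$
$$V=(\Theta x-y)/\sqrt2,\qquad W=(\Theta x+y)/\sqrt2.$$
If $Wv=0$, then $yv=-\Theta xv$, and so
$$\langle\hat Yv,C\hat Xv\rangle=\langle v,Sv\rangle-\langle xv,\Lambda xv\rangle\le\langle v,Sv\rangle. \tag{4}$$

*Step 1: moments.* Let $X,Y$ have independent centered Gaussian entries of variance $1/b$. For vectors $h_{ij}$ in a Euclidean space, and a matrix $\Xi$ consisting of $s\times s$ square blocks, expansion of the Gaussian moments gives
$$\mathbb E\Big\|\sum_{i,j}G_{ij}h_{ij}\Big\|_2^2\le\frac2b\sum_{i,j}\|h_{ij}\|_2^2\qquad\text{for }G=XX^T-I\text{ or }G=XY^T, \tag{5}$$
$$\mathbb E\|\hat X^T\Xi\hat X\|_2^2\le2\|\Xi\|_2^2+\frac1b\|\operatorname{tr}_1\Xi\|_2^2. \tag{6}$$
Inequality (6) holds for any block size, including $1$.

Take $\Xi=A\hat X\hat X^TA^T$. By (6) and (2),
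$$\mathbb E\|\Xi\|_2^2=\mathbb E\|\hat X^TA^TA\hat X\|_2^2=O(D).$$
With $Z_j=[A_{1j}\ \cdots\ A_{sj}]$, we have $\operatorname{tr}_1\Xi=\sum_{j,l}(XX^T)_{jl}Z_jZ_l^T$. Its mean is $\sum_jZ_jZ_j^T=\operatorname{tr}_1(AA^T)\preceq(2b/N)I$. In particular $\|Z_j\|^2\le2b/N$, so
$$\sum_{j,l}\|Z_jZ_l^T\|_2^2\le s(2b/N)\|A\|_2^2\le4b^2D.$$
By (5), $\mathbb E\|\operatorname{tr}_1\Xi\|_2^2=O(bD)$. Applying (6) to $MM^T=\hat Y^T\Xi\hat Y$ gives
$$\mathbb E\|M\|_4^4=O(D). \tag{7}$$

Next put $\Psi_X=\operatorname{tr}_2\Xi$. Its $(i,i')$ entry is $\sum_{j,l}(XX^T)_{jl}\langle A_{ij},A_{i'l}\rangle$. Flatness gives
$$\sum_{i,i',j,l}\langle A_{ij},A_{i'l}\rangle^2=\|\mathcal A^T\mathcal A\|_2^2\le2b^2D.$$
Also $\|\mathbb E\Psi_X\|_2^2\le4bD$, $\operatorname{tr}\Psi_X\le2b\|X\|_2^2$, and $\operatorname{tr}_2(MM^T)=Y^T\Psi_XY$. From (5) and (6),
$$\mathbb E\|\Psi_X\|_2^2=O(bD),\qquad\mathbb E\|\operatorname{tr}_2(MM^T)\|_2^2=O(D^2/b). \tag{8}$$
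Exchanging $X$ and $Y$ gives the same bounds for $\Psi_Y$ and $\operatorname{tr}_2(M^TM)$.

Finally, put $J=\begin{bmatrix}V\\W\end{bmatrix}$ and $\Delta=\|JJ^T-I\|_2$. The $m\times\rho$ blocks $B_i$ of $B$ satisfy
$$\sum_{i,j}\|B_i^TB_j\|_2^2=\|\operatorname{tr}_1(BB^T)\|_2^2\le4bD/N.$$
Applying (5) to $xx^T-I$, $yy^T-I$, and $xy^T$ gives
$$\mathbb E\Delta^2=O(D/N). \tag{9}$$

Since $2\rho\le bm$, we can choose measurably a polar decomposition $J=(JJ^T)^{1/2}J_*$, where $J_*=\begin{bmatrix}V_*\\W_*\end{bmatrix}$ has orthonormal rows. For $\sigma\ge0$, both $|\sigma-1|$ and $(\sigma-1)^2$ are at most $|\sigma^2-1|$. Therefore
$$\|W-W_*\|_2\le\Delta,\qquad\|V^TV-V_*^TV_*\|_2\le3\Delta. \tag{10}$$
Put $\Pi_*=I-W_*^TW_*$ and $S_*=\Pi_*S\Pi_*$.

*Step 2: the negative part.* We claim that, for large $N$,
$$\mathbb E\|(S_*)_-\|_2^2\ge c_1D. \tag{11}$$
We have $\mathbb E\|M\|_2^2=\|A\|_2^2$ and $\mathbb E\operatorname{tr}(M^2)=b^{-1}\sum_{i,j}\operatorname{tr}(A_{ij}^2)\ge-\|A\|_2^2/b$. Hence $\mathbb E\|S\|_2^2\ge D/8$. Replacing $Y$ by $-Y$ changes the sign of $S$, so $\mathbb E\|S_-\|_2^2\ge D/16$. Interlacing and the Cauchy–Schwarz inequality give
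$$\|(S_*)_-\|_2^2\ge\|S_-\|_2^2-\sqrt\rho\,\|S\|_4^2.$$
By (7), this proves (11) when $\rho\le c_2D$, for a sufficiently small $c_2$.

Suppose now that $\rho>c_2D$. We have
$$2\operatorname{tr}(VSV^T)=\operatorname{tr}(xMx^T)+\operatorname{tr}(yMy^T)-\operatorname{tr}(yMx^T\Theta^T)-\operatorname{tr}(\Theta xMy^T).$$
The first two traces are odd in $Y$ and have mean zero. The third has mean $\rho$, because $\mathbb E(yMx^T)=B^TAB=\Theta$. The fourth has mean $b^{-1}\sum_{i,j}\operatorname{tr}(A_{ij}(B\Theta B^T)_{ij})$, whose absolute value is at most $2D/b$. Using $V_*\Pi_*=V_*$, (9), and (10), we obtain
$$\mathbb E\operatorname{tr}(V_*S_*V_*^T)=-\rho/2+o(D).$$
The trace on the left is at least $-\sqrt\rho\,\|(S_*)_-\|_2$. So $\mathbb E\|(S_*)_-\|_2\ge\sqrt\rho/4$ for large $N$, and (11) follows.

*Step 3: choice of $\Gamma$.* Fact (4) of §1.1, used twice, gives $\mathbb E\|M\|_2^4\le36D^2$. By (11) and the Paley–Zygmund inequality, $\|(S_*)_-\|_2^2\ge c_1D/2$ with probability bounded below by a positive absolute constant. Apply Markov's inequality to (7)–(9) and to $\|X\|,\|Y\|$. We obtain a set $\mathcal G$ of pairs $(X,Y)$, of probability at least $c_3$, on which
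$$\begin{gathered}\|(S_*)_-\|_2^2\ge c_1D/2,\quad\|M\|_4^4=O(D),\quad\Delta^2=O(D/N),\quad\|X\|+\|Y\|=O(\sqrt N),\\ \|\Psi_X\|_2+\|\Psi_Y\|_2=O(\sqrt{bD}),\quad\|\operatorname{tr}_2(MM^T)\|_2+\|\operatorname{tr}_2(M^TM)\|_2=O(D/\sqrt b).\end{gathered} \tag{12}$$

Let $\Gamma$ have independent centered Gaussian entries of variance $1/b$. For fixed $[E\ E']\in V_{8b,2b}$, the pair $(\Gamma E,\Gamma E')$ has the same law as $(X,Y)$. Its Frobenius distance from $\mathcal G$ exceeds $10\sqrt{b\log N}$ with probability at most $c_3^{-1}N^{-25b^2}$.

The set $V_{8b,2b}$ has a $1/N$-net in the operator norm with at most $(3N)^{16b^2}$ points. Also, $\Gamma$ is almost surely injective, and $\|\Gamma\|=O(\sqrt N)$ with probability at least $1/2$. For large $N$, a union bound over the net therefore gives an injective $\Gamma$ such that *every* pair $(\Gamma E,\Gamma E')$ has the form
$$(X+F,\ Y+F'),\qquad(X,Y)\in\mathcal G,\qquad\|F\|_2,\|F'\|_2\le t=O(\sqrt{b\log N}). \tag{13}$$

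*Step 4: stability.* Fix a pair as in (13), and put $\kappa=N^{1/4}$. Let $I-P$ be the orthogonal projection in $\mathbb R^b$ onto the span of the right singular vectors of $F$ and $F'$ with singular values greater than $\kappa$. Its rank $j$ is at most $2t^2/\kappa^2=o(b)$, and $\|FP\|,\|F'P\|\le\kappa$.

Put $X'=(X+F)P$ and $Y'=(Y+F')P$, and define $M',S',W'$ from $(X',Y')$. Then
$$M'-M=(\hat PM\hat P-M)+\widehat{F'P}^{\,T}A\hat X\hat P+\hat P\hat Y^TA\,\widehat{FP}+\widehat{F'P}^{\,T}A\,\widehat{FP}.$$
By (1), (2), and (12), the squared Frobenius norms of these terms are bounded as follows.

- The first is $O(\sqrt j\,D/\sqrt b)=o(D)$.
- The second is at most $\langle F'PF'^T,\Psi_X\rangle\le\kappa t\|\Psi_X\|_2=O(DN^{-1/4}\sqrt{\log N})$. The third is treated in the same way.
- The fourth is at most $2b\kappa^2t^2=O(DN^{-1/2}\log N)$.

Thus $\|S'-S\|_2^2=o(D)$.

Also $\|X'-X\|_2\le\|X\|\sqrt j+t=o(\sqrt s)$, and likewise for $Y'$. Since $\operatorname{tr}_2(BB^T)\preceq2bI$, (1) and (10) give $\|W'-W_*\|_2^2=o(D)$. Let $\Pi'$ be the orthogonal projection onto $\ker W'$. As $\operatorname{rank}W'\le\rho$,
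$$\|\Pi'-\Pi_*\|_4^4\le\|\Pi'-\Pi_*\|_2^2\le2\|W_*\Pi'\|_2^2\le2\|W_*-W'\|_2^2=o(D).$$
Hölder's inequality now gives
$$\|\Pi'S'\Pi'-S_*\|_2\le\|S'-S\|_2+2\|\Pi'-\Pi_*\|_4\|S\|_4=o(\sqrt D).$$

Suppose that $\Pi'S'\Pi'$ has $r$ negative eigenvalues. By the Hoffman–Wielandt inequality,
$$c_1D/2\le\|(S_*)_-\|_2^2\le\sqrt r\,\|S_*\|_4^2+o(D)=O(\sqrt{rD})+o(D).$$
Hence $r\ge c_0D$ for large $N$. The corresponding eigenvectors lie in $\ker W'$. By (4), the form $\langle\hat Y'v,C\hat X'v\rangle$ is negative definite on their span. The map $\hat P$ is therefore injective on this span, and its image is the required subspace. $\square$

### 2.4. Proof of Theorem 3 and consequences

**Proof of Theorem 3.** (i) Fix an integer $N\ge\max(8,N_0,200/c_0)$. For large $n$, take the largest $b$ for which $2k\le n$. Then $b$ is at least a fixed positive multiple of $n$. We prove the conclusion when $\operatorname{codim}\mathcal V\le b^2$.

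This suffices. For the finitely many remaining $n$, we take $c$ so small that the hypothesis forces $\mathcal V=S^n$. Then any $Z=vv^T\ne0$ works, since $v^TK(vv^T)v=0$.

Identify $\mathbb R^{k\times k}$ with $\mathbb R^k\otimes\mathbb R^k$. For $U$ in this space, let $Z(U)\in S^n$ be $\begin{bmatrix}0&U\\U^T&0\end{bmatrix}$ bordered by zeros. Define the skew form
$$\omega(U',U)=\langle Z(U'),K(Z(U))\rangle.$$
For $(x,y)\in V_{k,s}\times V_{k,m}$, let $\Omega(x,y)$ be the matrix of the pullback of $\omega$ by $x\otimes y$.

The unit sphere of $\mathcal V$ is compact, so it is enough to treat a dense set of skew $K$. The linear map $K\mapsto\omega$ is onto. On a fixed product subspace with factors of dimensions $\lceil s/3\rceil$ and $\lceil m/3\rceil$, having rank less than $sm/18$ is a condition of codimension at least $\binom{\lceil sm/18\rceil}2$. The product subspaces form a family of dimension at most $k^2$, which is smaller than this codimension for large $b$. We may thus assume that the operators $\Omega(x,y)$ satisfy the hypothesis of Lemma 3.

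Lemmas 3 and 4 give $x,y,R,R'$ for which the scaled operator $C$ is balanced and flat. Take $\Gamma$ from Lemma 5, and put $g=xR^{1/2}\Gamma$ and $h=yR'^{1/2}$. Both matrices are injective. For $u\in\mathbb R^{8b\times m}$ and $T\in\mathbb R^{8b\times8b}$, define
$$q_T(u)=\omega(gTuh^T,\ guh^T)=\langle\hat\Gamma\hat Tu,\ C\hat\Gamma u\rangle.$$
Given $T$, choose $E,E',\lambda,\mu$ by Lemma 2. Since $C$ is skew,
$$q_T(Ev)=\mu\,\langle\widehat{\Gamma E'}\,v,\ C\,\widehat{\Gamma E}\,v\rangle.$$
By Lemma 5, every $q_T$ is nonpositive on a subspace of dimension at least $c_0D\ge200b^2$.

Write $U=guh^T$ and $Z=Z(U)$. Let $W_{11},W_{12},W_{22}$ be the $k\times k$ blocks of the leading $2k\times2k$ submatrix of $K(Z)$. The conditions
$$Z\in\mathcal V,\qquad g^TW_{11}g=0,\qquad uh^TW_{22}hu^T=0 \tag{14}$$
amount to at most $b^2+8b(8b+1)\le73b^2$ equations. Each is linear or cubic in $u$, and hence odd. The matrix $T$ has $64b^2$ entries, and $64b^2+73b^2<200b^2$. Lemma 1 gives $u\ne0$ satisfying (14) and $q_T(u)=0$ for all $T$.

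Since $q_T(u)=2\operatorname{tr}(Tuh^TW_{12}^Tg)$, we have $uh^TW_{12}^Tg=0$. Apart from its zero border,
$$ZK(Z)Z=\begin{bmatrix}UW_{22}U^T&UW_{12}^TU\\U^TW_{12}U^T&U^TW_{11}U\end{bmatrix}=0.$$
As $g$ and $h$ are injective, $Z\ne0$. This proves (i).

(ii) Suppose that $\operatorname{rank}(L+L^T)<cn^2$. Apply (i) to $K=(L-L^T)/2$ and $\mathcal V=\ker(L+L^T)$. We obtain $Z\ne0$ with $ZL(Z)Z=0$. For $X=Z_+$ and $Y=Z_-$,
$$(X-Y)L(X-Y)(X+Y)=ZL(Z)Z\operatorname{sign}(Z)=0,$$
although $X\ne Y$. So $L$ does not have the $P_2$-property. $\square$

**Remark.** Example 2 of Parthasarathy et al. (2002) applies the $P_2$ condition to a product that is negative semidefinite without being symmetric. That reading defines a more restrictive property. Theorem 3 holds for it as well, because the product we construct is zero. Our Example 2 is asserted only for Definition 1.

Combining Theorem 3 with the two examples gives the following statements.

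**Corollary 1.** *A monotone transformation on $S^n$ with the $P_2$-property is strongly monotone on a subspace of dimension at least $cn^2$. This bound cannot be replaced by any number greater than $\lceil n/2\rceil^2$.*

**Proof.** For monotone $L$, the largest dimension of such a subspace is $\operatorname{rank}(L+L^T)$. $\square$

**Corollary 2.** *For every $n$ there is a monotone $L$ on $S^n$ with the GUS-property such that $\operatorname{rank}(L-L')\ge(cn^2-1)/2$ for every $L'$ with the $P_2$-property.*

**Proof.** For $L$ as in Example 1, $\operatorname{rank}(L'+L'^T)\le1+2\operatorname{rank}(L-L')$. $\square$

To summarize, a monotone transformation can have the $P_2$-property with about half the rank required in Theorem 2, but no transformation has it with rank $o(n^2)$. The GUS-property needs only rank one. Our constant $c$ is very small, and two questions are left open. Is the rank $\lceil n/2\rceil^2$ in Example 2 asymptotically the least possible? For a nonmonotone $L$ with the $P_2$-property, Theorem 3 counts the nonzero eigenvalues of $L+L^T$; must the positive ones alone number at least a constant times $n^2$?

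## References

Agrachev, A., A. Lerario. 2012. Systems of quadratic inequalities. *Proc. London Math. Soc.* **105** 622–660.

Bhatia, R. 1997. *Matrix Analysis*. Springer, New York.

Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer, Berlin.

Dol'nikov, V. L., R. N. Karasev. 2011. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *Geom. Funct. Anal.* **21** 301–318.

Gowda, M. S., Y. Song. 2000. On semidefinite linear complementarity problems. *Math. Programming* **88** 575–587.

Gowda, M. S., Y. Song, G. Ravindran. 2003. On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems. *Linear Algebra Appl.* **370** 355–368.

Hatcher, A. 2002. *Algebraic Topology*. Cambridge University Press, Cambridge.

Kempf, G., L. Ness. 1979. The length of vectors in representation spaces. *Algebraic Geometry*, Lecture Notes in Math. **732**. Springer, Berlin, 233–243.

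Larsen, M., A. Lindenstrauss. 2005. The higher connectivity of intersections of real quadrics. arXiv:math/0508388.

Ledoux, M. 2001. *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence, RI.

Milman, V. D. 1971. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.* **5** 288–295.

Parthasarathy, T., D. Sampangi Raman, B. Sriparna. 2002. Relationship between strong monotonicity property, $P_2$-property, and the GUS-property in semidefinite linear complementarity problems. *Math. Oper. Res.* **27** 326–331.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press, Cambridge.
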